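# The Recovery Threshold of the Multi-View Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-view stochastic block model, $n$ vertices belong to $k$ hidden communities, and each of $t$ sparse graphs depends only on its own random coarsening of these communities. Cohen-Addad, d'Orsi, Lattanzi and Nasser introduced the model and asked for its exact phase transition. We determine the information-theoretic transition as $k\to\infty$. Let $J$ be the sum, over the graphs, of the mutual information per vertex that each would carry as a stand-alone block model. If $J\ge\log k+(\log k)^{-1/5}$, then almost every vertex can be classified correctly. If $J\le\log k-(\log k)^{-1/5}$, then no estimator classifies more than a vanishing fraction correctly. The transition window is therefore narrower than the contribution of a single graph. The graphs may have different parameters, may be assortative or disassortative, and may lie on either side of the Kesten–Stigum bound. For symmetric two-block graphs at or below that bound, we obtain the critical number of graphs in closed form.

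**Contents.** 1 Introduction · 2 The multi-view stochastic block model · 3 Symmetric views · 4 Conclusion · References · Appendix

## 1 Introduction

A population is seldom observed through one network alone. The users of an online platform are linked by friendships, by messages and by shared interests, and each relation may expose a different division among them. The standard model for such divisions is the *stochastic block model* [10], in which the probability of an edge depends only on the communities of its endpoints. For sparse graphs with two symmetric communities, recovery is possible exactly above the *Kesten–Stigum bound*, as was conjectured in [8] and proved in [14, 15, 16]. With many communities, recovery is possible below this bound [3, 4], and in the disassortative case the threshold is given by a variational formula [6].

Much of the theory for several graphs concerns a small number of communities, all visible in every layer. Statistical and computational thresholds for two communities with layers of unknown sign were obtained in [13]. Sharp thresholds for layers carrying correlated labels appear in [9, 20].

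A different situation arises when each graph merges many of the communities, so that no graph could identify them even without noise. Jones and Rubin-Delanchy [11] observed that the *unfolding*, in which the layers' matrices are placed side by side, can separate communities that no single layer separates. Their results require degrees that grow polynomially. Cohen-Addad, d'Orsi, Lattanzi and Nasser [5] formalised the bounded-degree problem as the *multi-view stochastic block model*, in which each graph, or *view*, is a two-block model built on a random split of the $k$ communities.

When every view is above the Kesten–Stigum bound, the polynomial-time algorithm of [5] classifies a constant fraction of the vertices from $O(\log k/\bar C^2)$ views. Here $\bar C$ is the average correlation achieved on individual views. The same paper shows that $\Omega(\log k/\bar C)$ views are needed by procedures which use single-view estimates as a black box. This lower bound does not apply to general estimators, and the algorithm does not apply to subcritical views. The exact phase transition was left as an open question.

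We answer this question in its information-theoretic form. Each view is assigned a number, the mutual information per vertex of an ordinary block model with the same parameters, and recovery becomes possible when the sum of these numbers passes $\log k$. The threshold is located to within an additive error tending to zero. Across it, the fraction of vertices that can be classified jumps from $o(1)$ to $1-o(1)$, an *all-or-nothing* transition of the kind known in sparse regression [19] and sparse tensor PCA [17]. We allow views with any fixed number of blocks, and up to $n/\log^3n$ communities. Our estimator takes exponential time, and we make no claim about the threshold for efficient algorithms.

The proof treats the coarse labels of a community as a codeword, which each of its vertices sends through a common channel. If the vertices had independent random codebooks, the classical analysis of multiple-access channels [7] and superposition codes [12] would suggest the answer. We follow that analysis in sorting competing assignments by the set of vertices on which they are correct.

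Two difficulties remain. First, all vertices share one codebook. In contrast to the common-codebook setting of [18], every codeword is used many times, so the codebook has too little randomness for the usual averaging argument. We instead use the exchangeability of each graph to reduce the problem to a uniform inequality for the codebook. Second, the relevant log-likelihoods have order $n\log k$, while our window requires errors of order $o(n)$. We obtain this precision from a strict convexity property of the single-view information.

Section 2 defines the model and states the main results. Section 3 specialises them to the symmetric views of [5], and Section 4 concludes. The longer proofs are in the Appendix.

## 2 The multi-view stochastic block model

Fix an integer $q\ge2$. A *view type* is a pair $(\pi,Q)$, where $\pi$ is a positive probability vector on $[q]$, and $Q$ is a symmetric $q\times q$ matrix with positive entries, distinct rows and rank at least two. Given labels $y\in[q]^n$, let $W(\cdot\mid y)$ be the law of the graph on $[n]$ in which each pair $u<v$ is joined independently with probability $Q(y_u,y_v)/n$.

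**Definition 1** (The multi-view stochastic block model). Given view types $(\pi_\ell,Q_\ell)$ for $\ell\in[t]$, draw the following independently:

- a community assignment $z$, uniformly from $[k]^n$;
- for each $\ell\in[t]$ and $a\in[k]$, a coarse label $f_\ell(a)\sim\pi_\ell$.

Put $x^\ell=f_\ell\circ z$. Conditional on $z$ and $f=(f_1,\dots,f_t)$, the graphs $G_\ell\sim W_\ell(\cdot\mid x^\ell)$ are independent. We observe $\mathbf G=(G_1,\dots,G_t)$.

We call $f$ the *codebook* and $(f_1(a),\dots,f_t(a))$ the *codeword* of community $a$. An estimator knows $k$ and the view types, but not the codebook. Its accuracy is measured by the agreement
$$R(\hat z,z)=\max_\tau\frac1n\#\{v:\tau(\hat z_v)=z_v\},$$
where $\tau$ ranges over the permutations of $[k]$. As in [5], *weak recovery* means agreement at least $1/k+\Omega(1)$, with a constant independent of $k$.

**Definition 2** (The information of a view). Let $y$ have i.i.d. entries with law $\pi_\ell$, and let $G\sim W_\ell(\cdot\mid y)$. We put
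$$J_\ell=\frac1nI(y;G),\qquad J=\sum_{\ell=1}^tJ_\ell,$$
where $I$ denotes mutual information and logarithms are natural.

The quantity $J_\ell$ concerns a single ordinary block model. It does not depend on $k$ or on the other views.

### 2.1 Asymptotics and regularity

We consider sequences of models with $n\to\infty$, subject to two conditions:

- The view types belong to a fixed compact set $\mathcal T$ of view types. Otherwise they may vary freely with $\ell$ and $n$.
- The number of communities satisfies $k\to\infty$ and $k\le n/\log^3n$.

Since $k$ may grow arbitrarily slowly, the results also describe the regime in which $k$ is a large constant, with errors that vanish as this constant increases.

An event holds *with high probability* if its probability tends to one. The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on $q$, on $\mathcal T$ and, where one is assumed, on a bound for $t/\log k$. Proposition 6 shows that $c\le J_\ell\le\log q$.

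### 2.2 Theoretical results

Our first result locates the transition.

**Theorem 1** (All-or-nothing threshold). *Let $\eta=(\log k)^{-1/5}$.*

1. *If $J\le\log k-\eta$, then every estimator satisfies $R(\hat z,z)\to0$ in probability, even if it is given the codebook.*
2. *If $J\ge\log k+\eta$, then there is an estimator, not given the codebook, for which $R(\hat z,z)\to1$ in probability.*

The estimator in the second part has two steps. After setting aside a small fraction of the edges, it draws one posterior sample of $z$ for every possible codebook. It then uses the reserved edges to select the candidate whose unfolded matrix of edge probabilities fits best.

Our second result describes the approach to the threshold. Each view removes its stand-alone information from the initial uncertainty of $\log k$ per vertex, until none is left.

**Theorem 2** (Residual uncertainty). *Suppose that $t\to\infty$ and $t=O(\log k)$. With high probability, the posterior probability of the true assignment satisfies*
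$$\Bigl|-\frac1n\log\mathbb P(z\mid\mathbf G)-\max\{\log k-J,\,0\}\Bigr|\le Ct^{-1/4}.$$

## 3 Symmetric views

The views of [5] have uniform labels in $\{\pm1\}$ and
$$Q(i,j)=d\,(1+\lambda ij),$$
where $\lambda=\varepsilon/2$ in their notation. We allow any $d>0$ and $0<|\lambda|<1$. The Kesten–Stigum bound is $d\lambda^2=1$.

### 3.1 Subcritical views

At or below the Kesten–Stigum bound, the information of a view has a closed form. This is a known consequence of the second-moment calculation in [15]. We include the proof because we need the error term.

**Proposition 3.** *If $d\lambda^2\le1$, then a symmetric view has information $J^\circ(d,\lambda)+O(\log n/n)$, where*
$$J^\circ(d,\lambda)=\frac d4\bigl[(1+\lambda)\log(1+\lambda)+(1-\lambda)\log(1-\lambda)\bigr].$$

*Proof.* Let $W$ be the law of the graph under i.i.d. labels, and let $W^\circ$ be the Erdős–Rényi law with edge probability $d/n$. Then
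$$I(y;G)=\mathbb E\,D\bigl(W(\cdot\mid y)\,\|\,W^\circ\bigr)-D(W\|W^\circ).$$
Summing Bernoulli divergences over pairs shows that the first term is $nJ^\circ+O(1)$.

Let $\xi_1,\dots,\xi_n$ be independent uniform signs with sum $\Sigma$. Since $\mathbb P(\Sigma=s)\le e^{-s^2/2n}$, for $n\ge2d$ we have
$$\mathbb E_{W^\circ}\Bigl(\frac W{W^\circ}\Bigr)^2=\mathbb E\prod_{u<v}\Bigl(1+\frac{d\lambda^2}{n-d}\xi_u\xi_v\Bigr)\le\mathbb E\,e^{\Sigma^2/(2(n-d))}\le(n+1)e^d.\tag{1}$$
Hence $0\le D(W\|W^\circ)\le\log(n+1)+d$. ∎

As $\log k\cdot\log n/n\to0$, Theorem 1 gives the following for identically distributed views.

**Corollary 4.** *Let all views have the same fixed parameters, with $d\lambda^2\le1$, and put*
$$t^*=\frac{4\log k}{d\,\bigl[(1+\lambda)\log(1+\lambda)+(1-\lambda)\log(1-\lambda)\bigr]}.$$
*For any fixed $\delta>0$, weak recovery is impossible if $t\le t^*-\delta$, and agreement $1-o(1)$ is achievable if $t\ge t^*+\delta$.*

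Thus at most one integer value of $t$ is left undecided. For example, $d=3$ and $\lambda=0.4$ give $d\lambda^2=0.48$ and $t^*\approx8.10\log k$. No view can be partitioned on its own in this example, so the algorithm of [5] does not apply.

### 3.2 Coarse partitions

Below the threshold, one might still hope that the other views would help to estimate the coarse partition of a subcritical view. They do not, even if they are themselves supercritical.

**Proposition 5.** *Suppose that the first view is symmetric with $d_1\lambda_1^2\le1-\delta$, and that $J\le\log k-\delta$, for a fixed $\delta>0$. Then every estimator $\hat x(\mathbf G)\in\{\pm1\}^n$ satisfies $\langle\hat x,x^1\rangle/n\to0$ in probability.*

### 3.3 Supercritical views

For fixed parameters above the Kesten–Stigum bound, the information of a symmetric view converges to a limit $J^*(d,\lambda)$, which is described by a broadcast process on a tree [1, 21]. Combining this fact with Theorem 1 places the transition for identical views at $(1+o(1))\log k/J^*$. This identifies the optimal constant in the $O(\log k)$ bound of [5] when computation is unrestricted.

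## 4 Conclusion

For a large number of communities, the statistical value of a view is its stand-alone mutual information. These values add across views, and the communities pass from unrecoverable to almost entirely recoverable when the sum reaches $\log k$. The Kesten–Stigum bound of an individual view affects only the formula for its contribution. Our results do not cover small fixed $k$, the interior of the window, or the limits of polynomial-time algorithms.

## Appendix

We first establish two facts about a single view, and then two about the codebook. These lead to a bound on the posterior weight of assignments at each distance from the truth, from which the main results follow.

Throughout, $n$ is sufficiently large. We enlarge $\mathcal T$ to the compact set $\{(\pi,uQ):(\pi,Q)\in\mathcal T,\ 1/2\le u\le2\}$. For $0\le s\le n$ we write $\bar s=\min\{s,n-s\}$, and a set denoted by $S\subseteq[n]$ has size $s$.

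Consider one view. Let $W(G\mid y_S)$ be the average of $W(G\mid y)$ over i.i.d. labels with law $\pi$ outside $S$, and write $W(G)$ when $S=\emptyset$. Define
$$\iota(S;y,G)=\log\frac{W(G\mid y_S)}{W(G)},\qquad\phi(s)=I(y_S;G),$$
where $\phi$ is computed under i.i.d. labels. Thus $\phi_\ell(n)=nJ_\ell$.

Changing $y_v$ alters $\log W(G\mid y)$ by at most $C(1+\deg v)$. Adding an edge multiplies $W(G\mid y)$ by a number in $[c/n,C/n]$, whatever the labels. Both bounds survive averaging over labels, which gives:

- **(S1)** Changing $y_v$, or adding $v$ to $S$, alters $\iota$ by at most $C(1+\deg v)$.
- **(S2)** Adding or deleting an edge alters $\iota$ by at most $C$.

We also use the standard bounds of the method of types [7, Chapter 11]. Sequences of length $N\le n$ over an alphabet of size $r$ have at most $(n+1)^r$ empirical laws. The number of sequences with a given empirical law $p$ lies between $(n+1)^{-r}e^{NH(p)}$ and $e^{NH(p)}$.

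**Proposition 6.** *For every view and every $s$,*
$$\phi_\ell(s)\le sJ_\ell-c\bar s,\qquad c\le J_\ell\le H(\pi_\ell)-c.$$

*Proof.* We omit the subscript on $\phi$, $\pi$ and $Q$. By exchangeability,
$$\phi(s+1)-\phi(s)=H(\pi)-H(y_1\mid G,y_2,\dots,y_{s+1}),$$
which is nondecreasing in $s$. Hence $\psi(s)=sJ_\ell-\phi(s)$ is concave and vanishes at $0$ and $n$. For a set $S$ of size $h=\lfloor n/2\rfloor$,
$$\psi(h)+\psi(n-h)=I(y_S;y_{S^c}\mid G).$$
It suffices to show that this is at least $cn$. Concavity then gives the first claim. The second follows because the same quantity is at most both $\phi(n)$ and $H(y\mid G)$.

List the components of $G$ that consist of a single edge from $S$ to $S^c$, and let $N$ be their number. Let $U,V\in[q]^N$ record the labels of their endpoints in $S$ and $S^c$ respectively, and let $\hat p$ be the joint empirical law, with marginals $\hat p_1,\hat p_2$.

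Permuting these components is an automorphism of $G$, so the pairs $(U_r,V_r)$ are exchangeable given $G$. In particular, $U$ is uniform given $G$ and $\hat p_1$, and likewise for $V$. Therefore
$$\begin{aligned}H(U\mid G)&\ge\mathbb E[NH(\hat p_1)]-C\log n,\\ H(V\mid G)&\ge\mathbb E[NH(\hat p_2)]-C\log n,\\ H(U,V\mid G)&\le\mathbb E[NH(\hat p)]+C\log n.\end{aligned}$$
It follows that
$$I(y_S;y_{S^c}\mid G)\ge I(U;V\mid G)\ge\mathbb E\bigl[N\,D(\hat p\,\|\,\hat p_1\otimes\hat p_2)\bigr]-C\log n.$$

Let $N_{ij}$ count the components with labels $(i,j)$, and put $d_i=\sum_jQ(i,j)\pi(j)$. Direct calculation gives
$$\mathbb EN_{ij}=\tfrac n4\,\pi(i)\pi(j)Q(i,j)e^{-d_i-d_j}\bigl(1+O(1/n)\bigr)$$
and $\mathbb EN_{ij}(N_{ij}-1)=(\mathbb EN_{ij})^2(1+O(1/n))$. So $(N_{ij}/n)$ concentrates around a matrix with the same rank as $Q$. This rank is at least two, so the normalised matrix is not a product law. Compactness of $\mathcal T$ now gives the bound $cn$. ∎

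The next result controls the cost of graph splitting, a standard device (see, for example, [2]).

**Proposition 7.** *Let $0<\gamma\le1/2$. Place each edge of $G$ independently in $G''$ with probability $\gamma$, and otherwise in $G'$. Then $G'$ has type $(\pi,(1-\gamma)Q)$, and under i.i.d. labels $I(y;G')\ge I(y;G)-C_0\gamma n$ for a constant $C_0$.*

*Proof.* The first claim is immediate. Given $y$ and $G'$, each non-edge $uv$ of $G'$ belongs to $G''$ independently with probability
$$\frac{\gamma Q(y_u,y_v)}{n-(1-\gamma)Q(y_u,y_v)}=\frac\gamma nQ(y_u,y_v)\bigl(1+O(1/n)\bigr).\tag{2}$$
The divergence of this Bernoulli law from $\mathrm{Bern}(\gamma/n)$ is at most $C\gamma/n$. Summing over pairs gives $I(y;G''\mid G')\le C_0\gamma n$, and the chain rule completes the proof. ∎

For Propositions 8–11 we assume that $t\to\infty$ and $t\le C\log k$. The conditions of Section 2.1 then give
$$k\ge e^{ct},\qquad t\le C\log n,\qquad k\le Cnt^{-3},\qquad k\log k\le Cnt^{-2}.\tag{3}$$
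Since $\binom nst^{-\bar s}\le(1+1/t)^n$, we also have
$$\log\binom ns\le\bar s\log t+n/t.\tag{4}$$

Call $w\in[k]^n$ *balanced* if
$$\sum_a\bigl||w^{-1}(a)|-n/k\bigr|\le nt^{-7/5}.$$
For uniform $w$, the left side has mean at most $\sqrt{nk}\le Cnt^{-3/2}$. Hence $z$ is balanced with high probability. For $y\in[q]^n$, define the discrepancy
$$D_\ell(y,S)=\sum_{j\in[q]}\bigl|\#\{v\in S:y_v=j\}-s\pi_\ell(j)\bigr|.$$

**Proposition 8.** *With high probability, the codebook is such that for all balanced $w$ and all $S$,*
$$\sum_\ell D_\ell(f_\ell\circ w,S)\le t^{3/4}\bar s+7nt^{-2/5}.$$

*Proof.* For $\xi\in\{\pm1\}^{t\times q}$, put
$$X_\xi(a)=\sum_\ell\Bigl(\xi_{\ell,f_\ell(a)}-\sum_j\pi_\ell(j)\xi_{\ell j}\Bigr).$$
The quantity to be bounded is $\max_\xi\sum_{v\in S}X_\xi(w_v)$.

For fixed $\xi$, the variables $X_\xi(a)$ are i.i.d., centred and bounded by $2t$. Hoeffding's inequality gives $\mathbb P(|X_\xi(a)|>t^{3/4})\le2e^{-\sqrt t/2}$. Apply the inequality again over $a$, and take a union bound over $\xi$. Outside an event of probability at most $3\cdot2^{qt}e^{-ck/t^4}=o(1)$, every $\xi$ satisfies
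$$\Bigl|\sum_aX_\xi(a)\Bigr|\le\frac kt,\qquad\#\{a:|X_\xi(a)|>t^{3/4}\}\le\frac k{t^2}.$$
For balanced $w$ and any $T\subseteq[n]$, these imply
$$\Bigl|\sum_{v\in[n]}X_\xi(w_v)\Bigr|\le3nt^{-2/5},\qquad\Bigl|\sum_{v\in T}X_\xi(w_v)\Bigr|\le t^{3/4}|T|+4nt^{-2/5}.$$
Taking $T$ to be the smaller of $S$ and $S^c$ proves the claim. ∎

The following inequality replaces independence between the codebooks of different vertices. Call $K=(K_1,\dots,K_t)$ *admissible* if each $K_\ell:[q]^2\to[0,\infty)$ satisfies $\sum_i\pi_\ell(i)K_\ell(i,j)\le1$ for all $j$. Put
$$\Gamma_a(K)=\frac1k\sum_{b\ne a}\prod_\ell K_\ell\bigl(f_\ell(a),f_\ell(b)\bigr).$$

**Proposition 9.** *With high probability, the codebook is such that for all admissible $K$, all balanced $w$ and all $S$,*
$$\prod_{v\notin S}\Gamma_{w_v}(K)\le\exp\bigl(\bar s\log t+Cnt^{-2/5}\bigr).$$

*Proof.* Round the entries of $K$ up to multiples of $t^{-2}$, which can only increase each $\Gamma_a$. Admissible entries are bounded, so there are $e^{O(t\log t)}$ rounded arrays. Fix one. For any fixed codeword of $b$, the mean of $\prod_\ell K_\ell(f_\ell(a),f_\ell(b))$ over the codeword of $a$ is at most
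$$(1+t^{-2})^t\le1+2/t.$$

Let $(\alpha,\beta)$ be either $(1/t,1)$ or $(1,1/t)$. Partition $[k]$ into $t^2$ blocks, with sizes between $k/(2t^2)$ and $2k/t^2$. For $a$ in a block $U$, write $\Gamma_a=\Gamma_a'+\Gamma_a''$, where $\Gamma_a''$ contains the terms with $b\in U$ and $b>a$.

Reveal the codewords outside $U$, and then those in $U$ in increasing order. The value of $\Gamma_a'$ is determined once the codeword of $a$ is revealed, and its conditional mean just beforehand is at most $1+2/t$. Hence
$$\mathbb E\prod_{a\in U}(\alpha+\beta\Gamma_a')\le e^{3|U|/t}.$$
If we reveal $U$ in decreasing order instead, then $\Gamma_a''$ has conditional mean at most $(1+2/t)|U|/k\le4/t^2$. Hence
$$\mathbb E\prod_{a\in U}(1+t\Gamma_a'')\le e^{4|U|/t}.$$

By Markov's inequality, each product exceeds its bound by a factor $e^{|U|/t}$ with probability at most $e^{-k/(2t^3)}$. By (3), we may take a union bound over the blocks, the rounded arrays and both choices of $(\alpha,\beta)$. Since
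$$\alpha+\beta\Gamma_a\le(\alpha+\beta\Gamma_a')(1+t\Gamma_a''),$$
we obtain $\sum_a\log(\alpha+\beta\Gamma_a)\le9k/t$. Each summand has absolute value at most $Ct$, so for balanced $w$,
$$\sum_{v\in[n]}\log(\alpha+\beta\Gamma_{w_v})\le Cnt^{-2/5}.$$

If $s\le n/2$, take $(\alpha,\beta)=(1/t,1)$, and note that each term with $v\in S$ is at least $-\log t$. If $s>n/2$, take $(\alpha,\beta)=(1,1/t)$, for which all terms are nonnegative, and use $\Gamma\le t(1+\Gamma/t)$ on $S^c$. ∎

We next estimate the information that the graphs carry about a subset of the vertices, uniformly over subsets. Write
$$\mathcal E(s)=t^{9/10}\bar s+nt^{-1/4},\qquad\iota_\ell(S)=\iota_\ell(S;x^\ell,G_\ell).$$

**Proposition 10.** *With high probability, for all $S$,*
$$\Bigl|\sum_\ell\bigl(\iota_\ell(S)-\phi_\ell(s)\bigr)\Bigr|\le C\mathcal E(s).$$

*Proof.* Condition on a balanced $z$ and a codebook satisfying Proposition 8. We omit $\ell$ when treating one view.

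*Step 1: averages over sets.* Let $\bar\iota(s)$ be the average of $\iota(S)$ over sets of size $s$, and let $m_s(x)$ be its mean when the labels are $x$. By (S2) and the Efron–Stein inequality, $\operatorname{Var}\bar\iota(s)\le Cn$.

The function $m_s$ is invariant under permutations of $x$. It changes by at most $C$ when one label changes: couple the two graphs to agree away from that vertex, and apply (S1) and (S2). The mean of $m_s$ over i.i.d. labels is $\phi(s)$, so
$$|m_s(x)-\phi(s)|\le C\bigl(D(x,[n])+\sqrt n\bigr).$$
By (S1), $|\bar\iota(s+1)-\bar\iota(s)|\le C(1+|E(G)|/n)$. Applying the variance bound on a grid of spacing $\lceil n^{3/4}\rceil$ and interpolating gives
$$\mathbb E\max_s|\bar\iota(s)-\phi(s)|\le C\bigl(n^{3/4}+D(x,[n])\bigr).$$
By Proposition 8 and Markov's inequality, with high probability
$$\sum_\ell\max_s|\bar\iota_\ell(s)-\phi_\ell(s)|\le nt^{-1/4}.\tag{5}$$

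*Step 2: vertices of high degree.* Let $\Lambda=t^{1/10}$, let $B$ be the set of vertices of degree greater than $\Lambda$, and put $g(S)=\iota(S\setminus B)$. By (S1),
$$|g(S)-g(S')|\le C\Lambda|S\triangle S'|,\qquad|g(S)-\iota(S)|\le C\sum_{v\in B}(1+\deg v).$$
As $\mathbb Ee^{2\deg v}\le C$, the last sum has mean at most $Cne^{-\Lambda}$. Thus, with high probability,
$$\sum_\ell\max_S|g_\ell(S)-\iota_\ell(S)|\le nt^{-1/4}.\tag{6}$$

*Step 3: individual sets.* Let $\bar g(s)$ be the average of $g$ over sets of size $s$. The law of $G$ is invariant under permutations preserving $x$. We may therefore generate it by drawing $G^0\sim W(\cdot\mid x)$ and relabelling by a uniform permutation $\sigma$ preserving $x$, independently for each view. Then $g(S)=g^0(\sigma S)$ and $\bar g=\bar g^0$. Condition on the graphs $G^0$.

The set $\sigma S$ is uniform among sets having the same number of vertices of each label as $S$. Couple it with a uniform set $S'$ of size $s$, so that the two are nested within each label class. Then
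$$\mathbb E|\sigma S\triangle S'|\le D(x,S)+D(x,[n])+q\sqrt n.$$
By Proposition 8,
$$\sum_\ell\bigl|\mathbb E_\sigma g_\ell(S)-\bar g_\ell(s)\bigr|\le C\Lambda\bigl(t^{3/4}\bar s+nt^{-2/5}\bigr)\le C\mathcal E(s).\tag{7}$$

Now reveal, view by view, the images under $\sigma$ of the elements of the smaller of $S$ and $S^c$. Two choices of one image can be coupled by a transposition, which changes $\sigma S$ in at most two elements. The resulting Doob martingale for $\sum_\ell g_\ell(S)$ has $t\bar s$ increments, each bounded by $C\Lambda$. It is constant if $\bar s=0$. Otherwise, Azuma's inequality bounds the probability of a deviation greater than $\mathcal E(s)$ by
$$2\exp\Bigl(-\frac{c\,\mathcal E(s)^2}{t^{6/5}\bar s}\Bigr)\le2\exp\bigl(-ct^{3/5}\bar s-cnt^{-11/20}\bigr).$$
By (4), the sum of these probabilities over all $S$ tends to zero. Combining this with (5), (6) and (7) gives the result. ∎

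We can now analyse the posterior. Put $\Delta=J-\log k$, and define
$$L(w)=\prod_\ell\frac{W_\ell(G_\ell\mid f_\ell\circ w)}{W_\ell(G_\ell)},\qquad Z=k^{-n}\sum_{w\in[k]^n}L(w).$$
The posterior law of $z$ given $\mathbf G$ and $f$ is $\mu(w)=k^{-n}L(w)/Z$. Let $Z_s$ be the contribution to $Z$ from balanced $w$ that agree with $z$ at exactly $s$ vertices.

**Proposition 11.** *The following bounds hold with high probability:*

1. *$Z_s\le\exp(s\Delta+Cnt^{-1/4})$ for every $s$;*
2. *$Z_n\ge\exp(n\Delta-Cnt^{-1/4})$;*
3. *$Z\ge1/n$.*

*Proof.* Part 2 is Proposition 10 with $S=[n]$. For part 3, note that $Z$ is the density of the law of $\mathbf G$ given $f$ with respect to $\bigotimes_\ell W_\ell$. Hence $\mathbb P(Z<1/n)\le1/n$.

For part 1, condition on a balanced $z$ and a codebook satisfying Propositions 8 and 9. Let $\mathcal B(S)$ be the set of balanced $w$ that agree with $z$ exactly on $S$. Then
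$$Z_s=k^{-s}\sum_{|S|=s}\exp\Bigl(\sum_\ell\iota_\ell(S)\Bigr)Y(S),\tag{8}$$
where
$$Y(S)=k^{-(n-s)}\sum_{w\in\mathcal B(S)}\prod_\ell\frac{W_\ell(G_\ell\mid f_\ell\circ w)}{W_\ell(G_\ell\mid x^\ell_S)}.$$
We have $Y([n])=1$, so fix $S\ne[n]$.

Consider one view. For $y$ agreeing with $x$ on $S$, put
$$\Psi(y)=\mathbb E_{G\sim W(\cdot\mid x)}\frac{W(G\mid y)}{W(G\mid x_S)}.$$
The mean of $\Psi$ over i.i.d. labels on $S^c$ is one. Moreover, $\Psi$ is invariant under permutations of $S^c$ preserving $x$. Hence $\Psi(y)$ is at most the reciprocal of the probability of the orbit of $y$.

This orbit is determined by the empirical law $\hat p$ of $(x_v,y_v)_{v\notin S}$, whose marginals we denote by $\hat p_1,\hat p_2$. Applying the method of types within each label class of $x$ gives
$$\Psi(y)\le(n+1)^{q^2}\prod_{v\notin S}\frac{\hat p(x_v,y_v)}{\hat p_1(x_v)\pi(y_v)}\le(n+1)^{q^2}\prod_{v\notin S}\frac{\hat p(x_v,y_v)}{\pi(x_v)\pi(y_v)},$$
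where the second step uses $D(\hat p_1\|\pi)\ge0$. Set
$$\rho=\max_j\frac{\hat p_2(j)}{\pi(j)},\qquad K(i,j)=\frac{\hat p(i,j)}{\rho\,\pi(i)\pi(j)}.$$
Then $\sum_i\pi(i)K(i,j)\le1$ and $(n-s)\log\rho\le CD(y,S^c)$. Therefore
$$\Psi(y)\le(n+1)^{q^2}e^{CD(y,S^c)}\prod_{v\notin S}K(x_v,y_v).$$

Apply this in every view with $y=f_\ell\circ w$. The resulting array $K$ is admissible, and takes at most $(n+1)^{q^2t}$ values as $w$ varies. Proposition 8 bounds the sum of the discrepancies. For each value of $K$, extend the sum over $w$ to all choices with $w_v\ne z_v$ off $S$, whereupon it factorises over vertices. Since the views are conditionally independent,
$$\mathbb EY(S)\le(n+1)^{2q^2t}e^{C\mathcal E(s)}\sup_K\prod_{v\notin S}\Gamma_{z_v}(K)\le e^{C\mathcal E(s)},$$
by Proposition 9 and (3).

By Markov's inequality and (4), with high probability $\sum_{|S|=s}Y(S)\le e^{C\mathcal E(s)}$ for every $s$. Substituting this into (8), and using Propositions 10 and 6, gives
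$$\log Z_s\le-s\log k+sJ-ct\bar s+Ct^{9/10}\bar s+Cnt^{-1/4}.$$
As $t\to\infty$, the terms in $\bar s$ have a nonpositive sum. ∎

### Proof of Theorem 1

*Part 1.* An estimator can ignore extra views, so we may add views until $\log k-\eta-\log q\le J\le\log k-\eta$. Proposition 6 then gives $t\asymp\log k$, and so $\eta\asymp t^{-1/5}$.

Fix $\theta\in(0,1)$. Given $\mathbf G$ and $f$, call an assignment $w$ *diffuse* if it is balanced and
$$\mu\bigl\{w'\text{ balanced}:w'\text{ agrees with }w\text{ on at least }\theta^2n/2\text{ vertices}\bigr\}\le e^{-nt^{-1/4}}.$$
By parts 1 and 3 of Proposition 11, for $w=z$ this mass is with high probability at most
$$n(n+1)\exp\bigl(-\eta\theta^2n/2+Cnt^{-1/4}\bigr).$$
Thus $z$ is diffuse with high probability.

Fix any $u\in[k]^n$, and let $A$ be the set of diffuse assignments that agree with $u$ on at least $\theta n$ vertices. Suppose that $\mu(A)>0$, and draw $w,w'$ independently from $\mu(\cdot\mid A)$. Their expected number of agreements is at least
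$$\sum_v\mathbb P(w_v=u_v)^2\ge\theta^2n.$$
So they agree on at least $\theta^2n/2$ vertices with probability at least $\theta^2/2$. Since $w$ is diffuse, this probability is also at most $e^{-nt^{-1/4}}/\mu(A)$. Hence $\mu(A)\le2\theta^{-2}e^{-nt^{-1/4}}$.

Apply this bound to each of the $k!$ relabellings of $\hat z$, after conditioning on $\mathbf G$, $f$ and the estimator's own randomness. By (3),
$$\mathbb P\bigl(R(\hat z,z)\ge\theta\bigr)\le\mathbb P(z\text{ is not diffuse})+2\theta^{-2}k!\,e^{-nt^{-1/4}}\to0.$$

*Part 2.* Discard views until $\log k+\eta\le J\le\log k+\eta+\log q$, so that again $t\asymp\log k$. Split each graph as in Proposition 7, with $\gamma=\eta/(2C_0t)$. The graphs $\mathbf G'$ form a multi-view model with $\Delta\ge\eta/2$.

*The candidates.* For each of the $q^{kt}$ possible codebooks $h$, draw $z^h$ from the posterior given $\mathbf G'$, computed as though the codebook were $h$.

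Consider the true codebook $f$, and fix $\theta>0$. By parts 1 and 2 of Proposition 11, balanced assignments that differ from $z$ on at least $\theta n$ vertices have, with high probability, posterior mass at most
$$(n+1)\exp\bigl(-\eta\theta n/2+Cnt^{-1/4}\bigr)\to0.$$
The sample $z^f$ is marginally uniform, and so is balanced with high probability. It therefore differs from $z$ on $o_P(n)$ vertices.

*Selection.* Define $n\times n$ matrices by $P_\ell(u,v)=Q_\ell(x^\ell_u,x^\ell_v)$, and let
$$\mathbf P=[P_1|\cdots|P_t]$$
be their unfolding, as in [11]. Define $\mathbf P^h$ in the same way from $h$ and $z^h$. We have just shown that $\|\mathbf P^f-\mathbf P\|_F^2=o_P(n^2t)$.

Let $A''_\ell$ be the adjacency matrix of $G''_\ell$. Choose $\hat h$ to maximise
$$\sum_\ell\sum_{u<v}\Bigl(2P^h_\ell(u,v)A''_\ell(u,v)-\frac\gamma nP^h_\ell(u,v)^2\Bigr),$$
and output $\hat z=z^{\hat h}$.

Condition on $z$, $f$, $\mathbf G'$ and the candidates. With high probability $\mathbf G'$ has at most $Cnt$ edges. By (2), the score of $h$ then has mean
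$$\frac\gamma{2n}\bigl(\|\mathbf P\|_F^2-\|\mathbf P^h-\mathbf P\|_F^2\bigr)+O(\gamma t).$$
The score is a sum of independent bounded variables, with total variance at most $C\gamma tn$. By Bernstein's inequality, it deviates from its mean by more than $\theta\gamma tn$ with probability at most $2e^{-c\theta^2\gamma tn}$, for any fixed $\theta\in(0,1)$. Since $\gamma tn\asymp nt^{-1/5}$ and $kt\le Cnt^{-2}$, we may take a union bound over $h$. Comparing $\hat h$ with $f$ gives
$$\|\mathbf P^{\hat h}-\mathbf P\|_F^2=o_P(n^2t).\tag{9}$$

*Separation of the communities.* Let $H=\sum_\ell H(\pi_\ell)$. By Proposition 6, $H\ge\log k+c_1t$ for a constant $c_1>0$. For a fixed community $a$, Chebyshev's inequality shows that with high probability
$$\prod_\ell\pi_\ell(f_\ell(a))\le e^{-H+c_1t/3}.$$
In that case, an independent codeword lies within Hamming distance $\beta t$ of the codeword of $a$ with probability at most
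$$e^{-H+c_1t/3}\sum_{j\le\beta t}\binom tjC^j\le e^{-H+2c_1t/3},$$
provided that the constant $\beta>0$ is small enough. A union bound over the other $k-1$ communities shows that, with high probability, $a$ is *isolated*, meaning that no other codeword is this close. Hence all but $o_P(k)$ communities are isolated.

By Proposition 8 with $S=[n]$, each label occurs at least $cn$ times in each view. The rows of each $Q_\ell$ are distinct. So if $z_u$ is isolated and $z_v\ne z_u$, the corresponding rows of the unfolding satisfy $\|\mathbf P_u-\mathbf P_v\|^2\ge c_2nt$ for a constant $c_2>0$.

*Agreement.* Call a vertex $u$ *good* if $z_u$ is isolated and $\|\mathbf P^{\hat h}_u-\mathbf P_u\|^2<c_2nt/4$. By (9) and balance, all but $o_P(n)$ vertices are good. Good vertices in different communities have different rows in $\mathbf P^{\hat h}$, and therefore different values of $\hat z$.

By balance, $k-o_P(k)$ communities contain a good vertex. Their good vertices use disjoint sets of values of $\hat z$, and only $k$ values are available. Thus all but $o_P(k)$ of these communities use exactly one value on their good vertices. The exceptional communities contain $o_P(n)$ vertices, so $R(\hat z,z)\to1$ in probability. ∎

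### Proof of Theorem 2

The expected posterior mass of unbalanced assignments equals the probability that $z$ is unbalanced, which tends to zero. So $Z\le2\sum_sZ_s$ with high probability. Together with Proposition 11, this gives
$$\log Z=n\max\{\Delta,0\}+O(nt^{-1/4}),\qquad\log Z_n=n\Delta+O(nt^{-1/4}).\tag{10}$$
Since $\mu(z)=Z_n/Z$ for balanced $z$, the claim holds with $\mu(z)$ in place of $\mathbb P(z\mid\mathbf G)$.

Finally,
$$\mathbb P(z\mid\mathbf G)=\mu(z)\,\frac{\mathbb P(f\mid\mathbf G)}{\mathbb P(f\mid z,\mathbf G)}.$$
The codebook takes $q^{kt}$ values, so with high probability both probabilities in the fraction lie in $[q^{-kt}/n,1]$. By (3), the logarithm of the fraction is $O(nt^{-2})$. ∎

### Proof of Proposition 5

By adding views, we may assume that $t\asymp\log k$ while keeping $J\le\log k-\delta$. Replace the first view by one with degree parameter $d^+=d_1/(1-\gamma)$. By Proposition 7, we can choose the constant $\gamma>0$ so that $d^+\lambda_1^2\le1$ and the enlarged model has $\Delta\le0$.

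Split the enlarged view into $G'$ and $G''$. Then $(G',G_2,\dots,G_t)$ follows the original model, and we compute $\hat x$ from these graphs. Put
$$T=\sum_{u<v,\ uv\notin G'}\hat x_u\hat x_v\Bigl(A''(u,v)-\frac{\gamma d^+}{n-d_1}\Bigr).$$
By (2) and Chebyshev's inequality,
$$T=\frac{\gamma d^+\lambda_1}{2n}\langle\hat x,x^1\rangle^2+o_P(n).$$
Compactness keeps $|\lambda_1|$ away from zero, so it suffices to show that $T=o_P(n)$.

Fix $\theta\in(0,1)$. Suppose first that the enlarged view is an Erdős–Rényi graph with edge probability $d^+/n$, independent of the other views. Then $T$ is conditionally a sum of independent centred terms, and Bernstein's inequality gives $\mathbb P(|T|>\theta n)\le2e^{-c\theta^2n}$.

By (1) and the Cauchy–Schwarz inequality, the same event has probability at most $C\sqrt n\,e^{-c\theta^2n/2}$ under $\bigotimes_\ell W_\ell$. The true law given $f$ has density $Z$ with respect to this product. By (10), $Z\le e^{Cnt^{-1/4}}$ with high probability. Hence, under the true law,
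$$\mathbb P(|T|>\theta n)\le o(1)+C\sqrt n\,\exp\bigl(Cnt^{-1/4}-c\theta^2n/2\bigr)\to0.\qquad∎$$
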